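# A Classification of Regular Proper Losses with a One-Sided Bias Under Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic forecasts are usually trained by minimizing a proper loss over a model that does not contain the truth. We ask which losses then make the fitted forecast systematically too sharp, or too flat. We measure this at the population level by a round trip: fit one scale family to a member of another, fit back, and record the net change in scale. A loss is *one-sided* if round trips never increase the scale, or never decrease it.

We classify the one-sided losses, in every dimension, among regular proper losses. These are the losses that are smooth, nondegenerate, and equivariant under rigid motions and changes of unit, on a dense class of smooth densities. The one-sided losses form an explicit two-parameter family, in which a single line separates sharp from flat. Continuous ranked probability (CRP) and energy losses lie on the sharp side, quadratic and scaled CRP losses on the flat side, and spherical loss on the line. Logarithmic loss is not one-sided.

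We also show that no regular loss always errs in the same direction as judged by a fixed measure of spread. Finally, for CRP and standard energy losses and atomless targets, the best forecast in any model closed under rescaling overstates a weighted central mass of the target by exactly its excess loss.

## 1 Introduction

A proper loss function is minimized in expectation by the true distribution of the target (Gneiting and Raftery, 2007). Such losses are therefore used to train forecasting models as well as to evaluate them. For instance, recent machine-learned weather models are trained with continuous ranked probability (CRP) and energy losses (Lang et al., 2026). When the model cannot represent the truth, however, propriety does not say what kind of error training will produce.

Buchweitz, Romano, and Tibshirani (2025) showed that common proper losses have preferences among errors. Write $G_\sigma$ for the law of $\sigma Y$ when $Y\sim G$, and let $\sigma>1$. Against the target $G$, CRP and energy losses prefer $G_{1/\sigma}$ to $G_\sigma$. Quadratic and Dawid–Sebastiani (DS) losses prefer $G_\sigma$, and spherical loss is indifferent. These authors suggest that the forecasts selected by a loss may consequently tend to be too sharp or too flat, and they call for more work on misspecified models. Their comparison does not settle this, because it takes place inside the true family, where minimizing the loss would simply return $G$.

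Studying the minimizer in a wrong family requires comparing the spreads of distributions with different shapes. Let $\ell(F,G)$ be the expected loss of the forecast $F$ under the target $G$. Define the *fit*
$$
\hat\sigma(F,G)=\operatorname*{argmin}_{\sigma>0}\ \ell(F_\sigma,G),
$$
whenever there is a unique minimizer. A *spread* is any positive functional $s$ with $s(F_\sigma)=\sigma s(F)$, such as the standard deviation or the interquartile range. The fitted forecast has spread ratio
$$
R(F,G)=\hat\sigma(F,G)\,s(F)/s(G).
$$
This ratio depends on the choice of $s$. The dependence disappears when each shape takes a turn as the truth:
$$
\rho(F,G)=R(F,G)\,R(G,F)=\hat\sigma(F,G)\,\hat\sigma(G,F).
$$
We call $\rho$ the *round-trip factor*. For the losses considered here, it is the factor by which $G$ is rescaled if we fit the family of $F$ to $G$, and then fit the family of $G$ to the result.

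For example, under CRP loss the best symmetric two-point forecast of the uniform distribution on $[-1,1]$ has atoms at $\pm1/2$. The best uniform forecast of that two-point law has endpoints $\pm\sqrt3/2$. Thus $\rho\approx0.87$, and spread has been lost without any sampling error.

We say a loss *leans sharp* if $\rho\le1$ whenever $\rho$ is defined, and *leans flat* if $\rho\ge1$ whenever it is defined. It is *one-sided* if it does at least one of these. Leaning sharp is equivalent to a downward bias in every spread ratio, whenever the shapes of the model and the truth are drawn exchangeably (Proposition 1).

### 1.1 Summary of main results

Our results concern a family $\ell_{\beta,\gamma}$ of losses on $\mathbb R^n$, which we call *power-energy losses*. For $0<\beta<2$ and $\gamma\neq0$, the entropy of $\ell_{\beta,\gamma}$ is $(\mathbb E|X-X'|^\beta)^{\gamma/\beta}/\gamma$ plus a constant, where $X,X'$ are independent draws from the forecast. Section 2.1 gives the general definition. We call $(\beta,\gamma)$ *admissible* if
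$$
\beta<2\quad\text{and}\quad\gamma\le\max\{\beta,\beta/2\}.
$$
Unless stated otherwise, forecasts and targets belong to the dense class $\mathcal F$ of smooth densities defined in Section 2. Our first result gives the direction of the bias.

**Theorem 1** (Direction). *Let $\ell=\ell_{\beta,\gamma}$ with $(\beta,\gamma)$ admissible. Let $F,G\in\mathcal F$ generate different scale families, and suppose both fits exist and are unique.*

- *If $\gamma>\beta/2$, then $\rho(F,G)<1$.*
- *If $\gamma<\beta/2$, then $\rho(F,G)>1$.*
- *If $\gamma=\beta/2$, then $\rho(F,G)=1$.*

*The same holds when location and scale are fitted jointly and $F,G$ generate different location-scale families.*

Up to positive multiples and additive constants, the family includes the following losses.

| Loss | $(\beta,\gamma)$ | Round trip |
|---|---|---|
| CRP ($n=1$) | $(1,1)$ | shrinks |
| Energy, $0<\beta<2$ | $(\beta,\beta)$ | shrinks |
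| Spherical | $(-n,-n/2)$ | unchanged |
| Quadratic | $(-n,-n)$ | inflates |
| Scaled CRP ($n=1$) | $(1,0)$ | inflates |

Our second and principal result is the converse. *Regular* means equivariant under rigid motions and changes of unit, smooth, and nondegenerate, as made precise in Section 2.2. Logarithmic loss and all admissible power-energy losses are regular.

**Theorem 2** (Classification). *A regular proper loss on $\mathcal F$ is one-sided if and only if it equals $C\ell_{\beta,\gamma}+C'$ for some admissible $(\beta,\gamma)$, $C>0$, and $C'\in\mathbb R$.*

No kernel form is assumed, and neither is symmetry of the divergence. An inequality between fitted scales determines the loss up to two exponents.

This puts the scale-family theorem of Buchweitz et al. (2025) in context. Every strictly proper loss in that theorem belongs to our family, and its fitted forecasts lean in the direction they found. DS loss, which is not strictly proper, is the boundary point $(2,0)$. Logarithmic loss, which that theorem omits, lies outside the family.

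One might hope for a loss with $R\le1$ for every individual pair, using some well-chosen spread. Our third result rules this out, and so explains why we use round trips.

**Theorem 3** (No universal spread). *For every regular proper loss and every spread $s$ on $\mathcal F$, there are pairs with $R(F,G)>1$ and pairs with $R(F,G)<1$.*

A statement about individual fits becomes possible if the yardstick may depend on the target. Theorem 4 gives an exact one for CRP and standard energy losses, allowing covariates and any model closed under rescaling.

### 1.2 Structure of this paper

Section 2 defines the losses and the regularity conditions. Section 3 proves Theorems 1–3. Section 4 treats training with covariates. Section 5 discusses logarithmic loss and the limits of the results. The paper contains no experiments.

### 1.3 Related literature

The closest work is Buchweitz et al. (2025). When $\gamma=\beta$, Theorem 1 rests on the two properties they isolate, symmetry and rescalability of the divergence. Gebetsberger et al. (2018) compare minimum CRP loss and maximum likelihood fits empirically. Roberts (2026) studies distortions of spread caused by finite ensembles, a different mechanism from ours. Villa (2016) and Nielsen (2019) study Kullback–Leibler projections between location-scale families.

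We claim no novelty for the construction of the losses. For $\beta>0$ they are generalized kernel scores of Bolin and Wallin (2023), who also introduced scaled CRP loss. For $\beta=-n$ they belong to the class studied by Kanamori and Fujisawa (2014). Waghmare and Ziegel (2025) characterize kernel scores by symmetry of the divergence, and describe the invariant and homogeneous kernel scores. Theorem 2 starts instead from the behavior of minimizers, and most losses in its conclusion have asymmetric divergences. We know of no earlier classification of this kind.

Two ideas in the proof have precedents in other fields. The sign condition in Lemma 3 parallels the differential form of the weak axiom of revealed preference (Kihlstrom et al., 1976). Lemma 5 parallels the theorem that symmetric orthogonality forces an inner product in dimension at least three (James, 1947), and the skew-symmetric bilinear representation of Fishburn (1982). We prove both lemmas directly.

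## 2 Preliminaries

The outcome space is $\mathbb R^n$. A loss $\ell(F,y)$ has expected value $\ell(F,G)=\int\ell(F,y)\,G(dy)$, entropy $H(F)=\ell(F,F)$, and divergence $d(F,G)=\ell(F,G)-H(G)$. It is proper if $d\ge0$. We identify losses that agree for almost every $y$, and we identify distributions with their densities.

A *similarity* is a map $a(y)=\mu+\sigma Oy$, where $O$ is orthogonal and $\sigma>0$ is its scale. We write $aF$ for the image of $F$ under $a$.

Fix any $r>2$. Let $\mathcal V$ be the Fréchet space of smooth real functions $f$ with
$$
\sup_y\,(1+|y|)^{n+r+|k|}\,|\partial^kf(y)|<\infty\quad\text{for every multi-index }k.
$$
Let $\mathcal V_0$ be the subspace with integral zero. Let $\mathcal F$ be the set of probability densities $f\in\mathcal V$ with $\inf_y(1+|y|)^{n+r}f(y)>0$.

The class $\mathcal F$ is convex, closed under similarities, and dense in total variation among all densities. It is also open in the hyperplane $\int f=1$, so a forecast can be perturbed in any direction $\nu\in\mathcal V_0$. Translations and dilations act smoothly on $\mathcal V$. The derivative of $t\mapsto F_{e^t}$ at zero is $LF=-\operatorname{div}(yf)$, a nonzero element of $\mathcal V_0$.

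### 2.1 Loss functions

For $\beta<2$ and $X\sim F$, define
$$
K(F,y)=
\begin{cases}
\beta^{-1}\,\mathbb E|X-y|^\beta, & \beta>0,\\
\mathbb E\log|X-y|, & \beta=0,\\
\beta^{-1}(2\pi)^{-n}\int e^{i\xi\cdot y}\hat f(\xi)\,|\xi|^{-n-\beta}\,d\xi, & \beta<0.
\end{cases}
$$
When $\beta=-n$, this is $-f(y)/n$. Integrating in $y$ gives a continuous symmetric bilinear form $K(F,G)$ on $\mathcal V$.

For $\nu\in\mathcal V_0$, put $N(\nu)=-K(\nu,\nu)$. This is a positive multiple of $\int|\hat\nu(\xi)|^2|\xi|^{-n-\beta}d\xi$. For $\beta>0$ see Székely and Rizzo (2013), and the case $\beta=0$ is the limit as $\beta\downarrow0$.

Put $S(F)=(\beta K(F,F))^{1/\beta}$, or $S(F)=\exp K(F,F)$ if $\beta=0$. For a similarity $a$ of scale $\sigma$,
$$
S(aF)=\sigma S(F),\qquad N(a\nu)=\sigma^\beta N(\nu).
$$

Let $\phi_\gamma(s)=(s^\gamma-1)/\gamma$, with $\phi_0=\log$. The **power-energy loss** is
$$
\ell_{\beta,\gamma}(F,y)=\phi_\gamma(S(F))+2S(F)^{\gamma-\beta}\big(K(F,y)-K(F,F)\big).
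$$
Its entropy is $\phi_\gamma(S)$. Since $K(F,F)-\phi_\beta(S(F))$ is constant, its divergence is
$$
d(F,G)=S(F)^{\gamma-\beta}N(F-G)+\Delta(S(F),S(G)),\qquad
\Delta(s,s')=\int_s^{s'}(s^{\gamma-\beta}-x^{\gamma-\beta})\,x^{\beta-1}dx. \tag{1}
$$

### 2.2 Regular losses

We write $\mathrm D_\nu$ for the derivative with respect to the forecast in the direction $\nu\in\mathcal V_0$. A proper loss on $\mathcal F$ is **regular** if it has the following properties.

1. **Equivariance.** There are a number $\gamma$ and a function $b$ such that $\ell(aF,a(y))=\sigma^\gamma\ell(F,y)+b(\sigma)$ for every similarity $a$ of scale $\sigma$.
2. **Smoothness.** Each $\ell(F,\cdot)$ is integrable against $(1+|y|)^{-n-r}$. The map $(F,\eta)\mapsto\ell(F,\eta)=\int\ell(F,y)\eta(y)\,dy$ on $\mathcal F\times\mathcal V$ is continuous and has jointly continuous directional derivatives of all orders.
3. **Nondegeneracy.** The form $B_F(\nu,\eta)=-\mathrm D_\nu\mathrm D_\eta H(F)$ is positive definite on $\mathcal V_0$. In addition, $\liminf d(G_\sigma,G)>0$ as $G\to F$ and $|\log\sigma|\to\infty$, for each $F\in\mathcal F$.

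The chain rule holds under this notion of smoothness (Hamilton, 1982). By propriety, $\ell(\cdot,F)$ is stationary at $F$. Hence, for $\nu,\eta\in\mathcal V_0$ and $G\in\mathcal F$,
$$
\mathrm D_\eta H(F)=\ell(F,\eta),\qquad \mathrm D_\nu\ell(F,\eta)=-B_F(\nu,\eta),\qquad \ell(F,G)=H(F)+\mathrm D_{G-F}H(F). \tag{2}
$$
In particular, regular losses are strictly proper.

Logarithmic loss is regular with $\gamma=0$. Smoothness holds because the ratios $\nu/f$ are bounded. Its form is $B_F(\nu,\eta)=\int\nu\eta/f$, and the last condition follows from Pinsker's inequality.

**Lemma 1.** *Let $\beta<2$. If $(\beta,\gamma)$ is admissible, then $\ell_{\beta,\gamma}$ is proper and regular. Otherwise it is not proper on $\mathcal F$.*

*Proof.* Equivariance, smoothness and (2) follow from the definition. Differentiating the entropy twice gives
$$
B_F(\nu,\nu)=2S^{\gamma-\beta}\big[N(\nu)+2(\beta-\gamma)S^{-\beta}K(F,\nu)^2\big],\qquad S=S(F).
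$$

Suppose $\gamma\le\beta$. Then $B_F$ is positive definite, so the loss is proper. It remains to check the condition on $d(G_\sigma,G)$. If $\gamma<\beta$, it follows from (1), because $\Delta(\sigma s,s)$ increases strictly as $\sigma$ moves away from 1. If $\gamma=\beta$, it follows from Fatou's lemma applied to the Fourier form of $N$, because $\hat G(\sigma\xi)$ tends to 0 or 1.

Now suppose $\beta<0$. Then $\beta K$ is an inner product on $\mathcal V$, whose norm and cosine we denote by $\|\cdot\|$ and $\cos$. With $p=2\gamma/\beta$, the bracket above equals
$$
|\beta|^{-1}\|\nu\|^2\big[1+(p-2)\cos^2(F,\nu)\big].
$$
If $p\ge1$, this is positive for $\nu\neq0$, since $\nu$ is not parallel to $F$. In that case Young's inequality gives
$$
|\gamma|\,d(F,G)=\|G\|^p+(p-1)\|F\|^p-p\|F\|^{p-1}\|G\|\cos(F,G)\ \ge\ \|G\|^p\big(1-|\cos(F,G)|^p\big).
$$
Normalized dilations act as shifts of $\log|\xi|$ in an $L^2$ space. So $\cos(G_\sigma,G)\to0$ as $G\to F$ and $|\log\sigma|\to\infty$, and the loss is regular.

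If $\beta<0$ and $p<1$, take $\nu=F-F_\sigma$ with $\sigma\to\infty$. Then $\|F_\sigma\|\to0$ and $\cos(F,\nu)\to1$. Thus $B_F(\nu,\nu)$ is eventually negative, and the loss is not proper.

Finally, suppose $\gamma>\beta\ge0$. As $\sigma\to\infty$, the entropy $H(F_\sigma)$ grows like $\sigma^\gamma$, while $\ell(F,F_\sigma)\le O(\sigma^\beta+\log\sigma)$. Again the loss is not proper. ∎

### 2.3 More background and commentary

The round-trip factor has the following statistical meaning.

**Proposition 1.** *Fix any spread $s$. A loss leans sharp if and only if*
$$
\mathbb P\big(R(F,G)\ge x\big)\le\mathbb P\big(R(F,G)\le1/x\big)\quad\text{for all }x>0,
$$
*for every exchangeable random pair $(F,G)$ such that $R(F,G)$ is a well-defined random variable. The same holds for leaning flat, with $1/R$ in place of $R$.*

*Proof.* If $\rho\le1$, then $R(F,G)\ge x$ implies $R(G,F)\le1/x$, and exchangeability gives the inequality. If $\rho>1$ for some pair, put that pair in random order and let $x$ be the larger of its two ratios. The left side is then positive and the right side is zero. The flat case is symmetric. ∎

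For instance, the shapes of the model and the truth may be drawn independently from any common population.

## 3 Main results

We first prove Theorem 1. We then derive a local consequence of one-sidedness and use it to prove Theorems 2 and 3.

### 3.1 Direction of the bias

For CRP loss there is a short argument. Suppose $F\ne G$ is already the best member of its scale family, and let $\tau>1$. By symmetry and rescalability of the divergence,
$$
d(G_\tau,F)=\tau\,d(F_{1/\tau},G)\ge\tau\,d(F,G)>d(G,F).
$$
So fitting back cannot inflate $G$. In general the divergence is asymmetric, and we compare level curves of the two fitting problems instead.

*Proof of Theorem 1.* Let $a$ range over dilations, or over location-scale maps, and write $e^t$ for its scale. Rescaling $F$ or $G$ does not change $\rho$, so assume $S(F)=S(G)=1$. Put
$$
\delta=\gamma-\beta/2,\qquad h(t)=\Delta(e^t,1),\qquad J(a)=e^{-\beta t/2}N(aF-G).
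$$
The families differ, so $J>0$. By (1),
$$
d(aF,G)=h(t)+e^{\delta t}J(a),\qquad d(a^{-1}G,F)=h(-t)+e^{-\delta t}J(a). \tag{3}
$$
We have $h(0)=0$ and
$$
e^{-\delta t}h'(t)=(\beta-\gamma)\,\frac{2\sinh(\beta t/2)}{\beta}, \tag{4}
$$
where the fraction is read as $t$ if $\beta=0$. The right side is odd in $t$.

If $\delta=0$, then $h$ is even and the two expressions in (3) coincide. The two fits are therefore inverse maps, and $\rho=1$.

Suppose $\delta\ne0$. Let $a_1,a_2$ minimize the first and second expressions in (3), with log-scales $t_1,t_2$ and minimum values $A_1,A_2>0$. Then $\rho=e^{t_1-t_2}$. Define
$$
u(t)=e^{-\delta t}(A_1-h(t)),\qquad v(t)=e^{\delta t}(A_2-h(-t)).
$$
For every $a$ we have $J(a)\ge\max\{u(t),v(t)\}$. Moreover $J(a_1)=u(t_1)$ and $J(a_2)=v(t_2)$. Hence $w=u-v$ satisfies
$$
w(t_1)\ge0\ge w(t_2),\qquad w'=-\delta(u+v), \tag{5}
$$
where the formula for $w'$ uses the oddness in (4).

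The sets $\{u>0\}$ and $\{v>0\}$ are intervals containing zero. Indeed, if $\gamma\le\beta$, then $h$ is nonincreasing on the negative axis and nondecreasing on the positive axis. If $\gamma>\beta$, then $h\le0$ everywhere. The two intervals contain $t_1$ and $t_2$, respectively. So $\max\{u,v\}>0$ on the closed interval between $t_1$ and $t_2$. At every zero of $w$ in that interval we have $u=v>0$, and $w'$ has the sign of $-\delta$.

If $\delta>0$, every such zero is a strict downcrossing, and (5) rules out $t_2<t_1$. If $\delta<0$, it rules out $t_1<t_2$ in the same way.

It remains to exclude $t_1=t_2$. In that case $w(t_1)=0$. The smooth function $x\mapsto J(e^xa_1)$ lies above both $u(t_1+x)$ and $v(t_1+x)$, and touches both at $x=0$. This forces $w'(t_1)=0$, a contradiction. ∎

**Remark 1.** Smoothness of $F$ and $G$ was used only to exclude $t_1=t_2$. With weak inequalities, the theorem thus holds for all distributions with finite $\beta$th moment, other than point masses, when $0<\beta<2$. It likewise holds for all square-integrable densities when $\beta=-n$.

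### 3.2 Nearly correct models

For the rest of Section 3, $\ell$ is a regular proper loss. A *section* is the intersection of $\mathcal F$ with a finite-dimensional affine subspace. Define
$$
\psi_F(\eta)=\partial_t\,\ell(F_{e^t},\eta)\big|_{t=0},\qquad I(F)=B_F(LF,LF)>0.
$$
The functional $\psi_F$ is linear on $\mathcal V$, and $\psi_F(F)=0$ by propriety.

**Lemma 2.** *Fix a section and a point $F$ in it. For $P,P'$ in the section and sufficiently close to $F$, the fit $\hat\sigma(P,P')$ exists and is unique. Its logarithm has the sign of $-\psi_P(P')$, and*
$$
\log\hat\sigma(P,P')=-\psi_P(P'-P)/I(P)+O(|P'-P|^2).
$$

*Proof.* By (2), the second derivative of $t\mapsto\ell(F_{e^t},F)$ at zero is $I(F)$. So for some $\epsilon>0$ and all $P,P'$ near $F$, the function $t\mapsto\ell(P_{e^t},P')$ has positive second derivative on $[-\epsilon,\epsilon]$.

Put $P''=2P'-P$, which lies in $\mathcal F$. By linearity in the target and propriety,
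$$
2\big[\ell(P_\sigma,P')-\ell(P,P')\big]\ge d(P_\sigma,P)-d(P,P'').
$$
For $|\log\sigma|\ge\epsilon$ and $P$ near $F$, the first term on the right is bounded away from zero. This follows from nondegeneracy for extreme $\sigma$, and from strict propriety and continuity on the remaining compact set. The second term tends to zero as $P,P'\to F$.

The global minimum is therefore attained in $(-\epsilon,\epsilon)$, where it is unique. The sign follows from convexity, and the expansion from the implicit function theorem. ∎

Far from the origin, a small change of scale acts almost like a shift, and the direction of the shift depends on the side. This will turn an inequality for scale into an identity for location.

Fix a coordinate $j$ and define $\omega_F(\eta)=\ell(F,\partial_j\eta)$ for $\eta\in\mathcal V$. Let $\tau$ be translation by $\lambda e_j$. Equivariance gives
$$
\ell\big((\tau F)_{e^t},\tau\eta\big)=\ell\big(F_{e^t},\,\eta(\cdot+\lambda(e^t-1)e_j)\big).
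$$
Differentiating at $t=0$,
$$
\psi_{\tau F}(\tau\eta)=\psi_F(\eta)+\lambda\,\omega_F(\eta). \tag{6}
$$
Taking $\eta=F$ shows that $\omega_F(F)=0$. From (2), and by differentiating this last identity, we obtain
$$
\mathrm D_\nu\omega_F(\eta)=-B_F(\nu,\partial_j\eta),\qquad \omega_F(\nu)=B_F(\nu,\partial_jF),\qquad \nu\in\mathcal V_0. \tag{7}
$$
In particular, $\omega_F(\partial_jF)>0$. Set
$$
z_F=\partial_jF/\omega_F(\partial_jF),\qquad \mathcal Z_F=\{\nu\in\mathcal V_0:\omega_F(\nu)=0\}.
$$

**Lemma 3.** *If $\ell$ is one-sided, then $\mathrm D_\nu\omega_F(\nu)=0$ for all $F\in\mathcal F$ and $\nu\in\mathcal Z_F$.*

*Proof.* Suppose $\ell$ leans sharp. In the flat case all inequalities below are reversed.

Let $\nu\in\mathcal V_0$ satisfy $\psi_F(\nu)=0$, and put $G=F+\epsilon\nu$ with $\epsilon$ small. Lemma 2 gives $\hat\sigma(F,G)=1$. Hence $\hat\sigma(G,F)\le1$, and Lemma 2 then gives
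$$
0\le\psi_G(F)=-\epsilon\,\psi_G(\nu)=-\epsilon^2\,\mathrm D_\nu\psi_F(\nu)+O(\epsilon^3).
$$
Thus $\psi_F(\nu)=0$ implies $\mathrm D_\nu\psi_F(\nu)\le0$.

Apply this at the translates of $F$. By (6), the functional $\omega^\lambda=\omega+\psi/\lambda$ satisfies
$$
\omega_F^\lambda(\nu)=0\quad\Longrightarrow\quad\operatorname{sign}(\lambda)\,\mathrm D_\nu\omega^\lambda_F(\nu)\le0.
$$
Given $\nu\in\mathcal Z_F$, the vector $\nu-z_F\,\omega_F^\lambda(\nu)/\omega_F^\lambda(z_F)$ lies in the kernel of $\omega_F^\lambda$ and tends to $\nu$ as $|\lambda|\to\infty$. The limits $\lambda\to+\infty$ and $\lambda\to-\infty$ give opposite inequalities for $\mathrm D_\nu\omega_F(\nu)$. ∎

We will repeatedly use the following consequence of nondegeneracy.

**Lemma 4.** *The bilinear form $(\nu,\eta)\mapsto\mathrm D_\nu\omega_F(\eta)$ does not vanish identically on any subspace $\mathcal Z\subset\mathcal V_0$ of finite codimension.*

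*Proof.* The subspace $\{\eta\in\mathcal Z:\partial_j\eta\in\mathcal Z\}$ has finite codimension, so it contains some $\eta\neq0$. Then $\nu=\partial_j\eta$ is nonzero, and (7) gives $\mathrm D_\nu\omega_F(\eta)=-B_F(\nu,\nu)<0$. ∎

### 3.3 Linearizing the loss

The next lemma is the main step. It shows that a one-sided loss is affine in the forecast, up to a positive factor and terms that do not involve the outcome.

We regard $\omega$ and $\psi$, restricted to $\mathcal V_0$, as differential 1-forms on $\mathcal F$, and write $\mathbf d$ for the exterior derivative. Each identity below involves finitely many directions, so it is an identity of ordinary calculus on a section.

**Lemma 5.** *If $\ell$ is one-sided, there is a positive, continuously differentiable function $c_j$ on $\mathcal F$, smooth on sections, such that $F\mapsto\ell(F,\partial_j\eta)/c_j(F)$ is affine for every $\eta\in\mathcal V$.*

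*Proof.* By Lemma 3, the quadratic form $\nu\mapsto\mathrm D_\nu\omega(\nu)$ vanishes on the kernel of $\omega$. It therefore factors as
$$
\mathrm D_\nu\omega(\nu)=\alpha(\nu)\,\omega(\nu),\qquad\text{where}\quad
\alpha(\nu)=\mathrm D_\nu\omega(z)+\mathrm D_z\omega(\nu)-\omega(\nu)\,\mathrm D_z\omega(z).
$$
Here $z=z_F$ is substituted after differentiating. The 1-form $\alpha$ is smooth. Define
$$
\nabla_\nu=\mathrm D_\nu-\alpha(\nu),\qquad m(\nu,\eta)=\nabla_\nu\,\omega(\eta),\qquad \kappa=\mathbf d\alpha.
$$
The factorization says that $m$ is skew-symmetric. Also, $\nabla_\nu\nabla_\eta-\nabla_\eta\nabla_\nu$ is multiplication by $-\kappa(\nu,\eta)$. We will show that $\kappa=0$.

Fix two directions $\nu_1,\nu_2$, and abbreviate them by subscripts. Skew-symmetry gives
$$
\nabla_1\omega_1=\nabla_2\omega_2=0,\qquad m_{12}=\nabla_1\omega_2=-\nabla_2\omega_1.
$$
Commuting derivatives once yields
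$$
\nabla_1m_{12}=\kappa_{12}\,\omega_1,\qquad\nabla_2m_{12}=\kappa_{12}\,\omega_2.
$$
Commuting them again yields
$$
-\kappa_{12}m_{12}=\nabla_1(\kappa_{12}\omega_2)-\nabla_2(\kappa_{12}\omega_1)
=2\kappa_{12}m_{12}+\omega_2\,\mathrm D_1\kappa_{12}-\omega_1\,\mathrm D_2\kappa_{12}.
$$
Consequently,
$$
\kappa_F(\nu_1,\nu_2)\,m_F(\nu_1,\nu_2)=0\quad\text{for all }\nu_1,\nu_2\in\mathcal Z_F.
$$
On $\mathcal Z_F$ we have $m_F(\nu,\eta)=\mathrm D_\nu\omega_F(\eta)$, which is not identically zero by Lemma 4. A product of two nonzero polynomials is nonzero, so $\kappa_F$ vanishes on $\mathcal Z_F$.

It follows that $\kappa=\omega\wedge\theta$, with $\theta_F=\kappa_F(z_F,\cdot)$. Since $\mathbf d\kappa=0$, we have $\mathbf d\omega\wedge\theta=\omega\wedge\mathbf d\theta$. On $\mathcal Z_F$, where $\mathbf d\omega=2m$, this reads $m\wedge\theta=0$. If $\theta_F$ were nonzero on $\mathcal Z_F$, then $m_F$ would vanish on $\mathcal Z_F\cap\ker\theta_F$, contrary to Lemma 4. So $\theta_F$ is a multiple of $\omega_F$, and $\kappa=0$.

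Now fix $F_0\in\mathcal F$ and define $\log c_j(F)$ as the integral of $\alpha$ along the segment from $F_0$ to $F$. By the Poincaré lemma on sections, $\mathbf d\log c_j=\alpha$. The explicit formula for $\alpha$ gives the stated regularity of $c_j$.

The form $\tilde\omega=\omega/c_j$ has the skew-symmetric derivative $m/c_j$. Its second derivative $\mathrm D_\zeta\mathrm D_\nu\tilde\omega(\eta)$ is symmetric in $(\zeta,\nu)$ and skew-symmetric in $(\nu,\eta)$, so it vanishes. Hence $\tilde\omega_F(\eta)$ is affine in $F$ for every $\eta\in\mathcal V_0$.

Finally, $\tilde\omega_F(F_0)=-\tilde\omega_F(F-F_0)$ is affine too, because its quadratic part vanishes by skew-symmetry. This covers all $\eta\in\mathcal V$. ∎

The factor is unique up to a constant.

**Lemma 6.** *Let $\mathcal W\subset\mathcal V_0$ be a subspace of dimension at least two. Let $c,c'$ be positive functions on $\mathcal F$ that are smooth on sections. If $\ell(F,\eta)/c(F)$ and $\ell(F,\eta)/c'(F)$ are affine in $F$ for every $\eta\in\mathcal W$, then $c/c'$ is constant.*

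*Proof.* Let $p_F$ be the restriction of $\ell(F,\cdot)/c(F)$ to $\mathcal W$, and let $u=c/c'$. Both $p$ and $up$ are affine, so
$$
(\mathrm D_\nu^2u)\,p+2(\mathrm D_\nu u)\,\mathrm D_\nu p=0.
$$
If $\mathrm D_\nu u(F)\neq0$, then by (2), $B_F(\nu,\cdot)$ is a multiple of $p_F$ on $\mathcal W$. The directions with this last property form a subspace. It is a proper subspace, because $\nu\mapsto B_F(\nu,\cdot)|_{\mathcal W}$ is injective on $\mathcal W$. A linear functional that vanishes off a proper subspace is zero, so $\mathbf du=0$. ∎

### 3.4 Classification

*Proof of Theorem 2.* Admissible power-energy losses are one-sided by Theorem 1, together with the fact that $\rho=1$ when the two families coincide. Conversely, let $\ell$ be regular and one-sided.

*Step 1: a single factor.* Lemma 6 with $\mathcal W=\partial_i\partial_j\mathcal V$ shows that the factors $c_1,\dots,c_n$ are proportional. We take them to be one function $c$, and put
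$$
q_F(\nu)=\ell(F,\nu)/c(F),\qquad\nu\in\mathcal V_0.
$$
A test function (smooth, with compact support) of integral zero is the divergence of a test vector field. So $q_F(\nu)$ is affine in $F$ for such $\nu$. Every $\nu\in\mathcal V_0$ is a pointwise limit of such functions, all bounded by a fixed multiple of $(1+|y|)^{-n-r}$. By dominated convergence, $q_F(\nu)$ is affine in $F$ for every $\nu\in\mathcal V_0$.

Thus $q$ extends to a bilinear form $q(G,\nu)$ on $\mathcal V\times\mathcal V_0$. For fixed $G$, it integrates $\nu$ against a finite linear combination of functions $\ell(F,\cdot)$.

*Step 2: symmetry.* Let $\alpha=\mathbf d\log c$. Differentiating $\ell(F,\nu)=c(F)q_F(\nu)$ gives
$$
q(\eta,\nu)=-B_F(\eta,\nu)/c(F)-\alpha_F(\eta)\,q_F(\nu),\qquad\eta,\nu\in\mathcal V_0. \tag{8}
$$
Hence the 2-form $(q_F\wedge\alpha_F)(\eta,\nu)=q(\eta,\nu)-q(\nu,\eta)$ does not depend on $F$.

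Suppose it is nonzero. Its kernel then has codimension two and lies in $\ker q_F$ for every $F$. A nonzero $\nu$ in that kernel has $\ell(F,\nu)=0$ for all $F$, so $B_F(\nu,\nu)=0$ by (2). This contradicts nondegeneracy. Therefore $q$ is symmetric on $\mathcal V_0$.

For a fixed test function $G_0$ of integral one, we can now write
$$
q(G,\nu)=\Big(\int G\Big)\,q(G_0,\nu)+q\Big(\nu,\;G-\Big(\int G\Big)G_0\Big).
$$
So $q$ is given by integration against a function in its first argument as well. Dominated convergence therefore applies in each argument separately.

*Step 3: equivariance.* Let $a$ be a similarity of scale $\sigma$. The function
$$
F\mapsto\ell(F,\nu)/c(aF)=\sigma^{-\gamma}q_{aF}(a\nu)
$$
is affine. By Lemma 6, $c(aF)=\chi(a)c(F)$ for a homomorphism $\chi$ into the positive reals. Rigid motions are products of reflections, so $\chi$ equals one on them. On dilations $\chi$ is continuous, and hence a power. Define $\beta$ by $\chi(a)=\sigma^{\gamma-\beta}$. Then
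$$
c(aF)=\sigma^{\gamma-\beta}c(F),\qquad q(aG,a\nu)=\sigma^\beta q(G,\nu). \tag{9}
$$

*Step 4: the kernel.* A separately continuous, translation invariant bilinear form on test functions is given by convolution with a distribution (Gelfand and Vilenkin, 1964, Chapter II). Applying this to $q(G,\partial_j\eta)$ gives distributions $T_j$ with $\partial_iT_j=\partial_jT_i$. So $T_j=-\partial_jk$ for a distribution $k$, unique up to an additive constant. In integral notation,
$$
q(G,\nu)=\iint k(y-x)\,G(x)\,\nu(y)\,dx\,dy
$$
for test functions $G,\nu$ with $\int\nu=0$.

By (9), $k(\sigma O\,\cdot)-\sigma^\beta k$ is constant. Averaging over $O$, we may take $k$ radial. Differentiating in $\sigma$ gives $x\cdot\nabla k=\beta k+k_0$ for a constant $k_0$. If $\beta\neq0$, adding a constant makes $k$ homogeneous of degree $\beta$. If $\beta=0$, then $k-k_0\log|x|$ is homogeneous of degree zero.

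A radial distribution that is homogeneous of degree $\beta>-n$ is a multiple of $|x|^\beta$. Indeed, this holds away from the origin, and homogeneous distributions supported at the origin have degree at most $-n$. For $\beta<0$ we apply the same fact to the Fourier transform, which has degree $-n-\beta>-n$. The transform exists because homogeneous distributions are tempered (Hörmander, 1990, Section 7.1).

In every case, $q=2C_0K$ on test functions for some real $C_0$. Here $K$ is the form of Section 2.1, with kernel $|x-y|^\beta/\beta$ also when $\beta\ge2$.

*Step 5: the range of $\beta$.* Take $F\in\mathcal F$ even. Applying (9) to $y\mapsto-y$ shows that $q_F(\nu)=0$ for odd $\nu$. By (8), $q$ is negative definite on odd test functions.

This excludes $\beta=2$, where $K(\nu,\nu)=0$ for every odd $\nu$ with zero first moment.

Suppose $\beta>2$. Apply the Cauchy–Schwarz inequality to smooth approximations of $\delta_{e_1}-\delta_{-e_1}$ and $\delta_{xe_1}-\delta_{-xe_1}$, for $x>1$. In the limit,
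$$
\big[(x+1)^\beta-(x-1)^\beta\big]^2\le(4x)^\beta,
$$
which fails for large $x$.

So $\beta<2$, and negative definiteness gives $C_0>0$. By dominated convergence in each argument, $q=2C_0K$ on all of $\mathcal V\times\mathcal V_0$.

*Step 6: the entropy.* We have $\mathbf dH=2C_0\,c\,K(F,\cdot)$ and $\mathbf d\phi_\gamma(S)=2S^{\gamma-\beta}K(F,\cdot)$. Therefore
$$
\mathbf dH=u\,\mathbf d\phi_\gamma(S),\qquad u=C_0\,c\,S^{\beta-\gamma}>0.
$$
Taking exterior derivatives gives $\mathbf du\wedge\mathbf dS=0$. By (9), $u$ is invariant under dilations, so $\mathbf du(LF)=0$. On the other hand, $\mathbf dS(LF)=S(F)>0$. Evaluating the wedge product on $(\nu,LF)$ gives $\mathbf du=0$.

Hence $H=C\phi_\gamma(S)+C'$ with $C>0$. By (2), $\ell=C\ell_{\beta,\gamma}+C'$. Since $\ell$ is proper, Lemma 1 shows that $(\beta,\gamma)$ is admissible. ∎

### 3.5 No universal spread

*Proof of Theorem 3.* Suppose that $R\le1$ whenever it is defined. The case $R\ge1$ is symmetric. For nearby $P,P'$ in a section,
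$$
\log\hat\sigma(P,P')\le\log s(P')-\log s(P)\le-\log\hat\sigma(P',P).
$$
By Lemma 2, the two bounds agree to first order. So $s$ is differentiable on sections, with $\mathbf d\log s=-\psi/I$. It follows that $\psi\wedge\mathbf d\psi=0$.

By (6), the same identity holds for $\omega+\psi/\lambda$. Letting $\lambda\to\infty$ gives $\omega\wedge\mathbf d\omega=0$. Thus $(\nu,\eta)\mapsto\mathrm D_\nu\omega_F(\eta)$ is symmetric on $\mathcal Z_F$.

But $R\le1$ implies $\rho\le1$, so this form is also skew-symmetric on $\mathcal Z_F$, by Lemma 3. It therefore vanishes there, contrary to Lemma 4. ∎

## 4 Training with CRP and energy losses

We now turn to individual fits in general models. We use the standard energy loss $\ell(F,y)=\mathbb E|X-y|-\frac12\mathbb E|X-X'|$, which is CRP loss when $n=1$, and write $d$ for its divergence.

### 4.1 Problem setting

Let $Z$ be a covariate. Given $Z$, the target $Y$ has an atomless law $G_Z$, and the forecast is $F_Z$. Let $X,X'\sim F_Z$ and $Y,Y'\sim G_Z$ be conditionally independent. Let $\mu(Z)$ be a center, such as zero or the model's point prediction. Assume $X$, $Y$ and $\mu(Z)$ are integrable.

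Suppose the forecast minimizes expected loss over a model closed under
$$
X\mapsto\mu(Z)+\sigma\big(X-\mu(Z)\big),\qquad\sigma>0.
$$
For example, any generator with an unconstrained linear output layer has this closure property with $\mu=0$. Define
$$
w_z(x)=\int\frac{(y-\mu(z))\cdot(y-x)}{|y-x|}\,G_z(dy).
$$
This weight depends only on the target and the center.

### 4.2 An exact identity

**Theorem 4.** *In this setting, $w_z$ is nonincreasing along every ray from $\mu(z)$, and*
$$
\mathbb E\,w_Z(X)-\mathbb E\,w_Z(Y)=\mathbb E\,d(F_Z,G_Z).
$$

*Proof.* After centering, assume $\mu=0$. At $x=sv$ with $s>0$, the integrand defining $w_z$ is the derivative of the convex function $\tau\mapsto|\tau y-v|$ at $\tau=1/s$. It is therefore nonincreasing in $s$.

The rescaled forecast has expected loss $\mathbb E|\sigma X-Y|-\frac\sigma2\mathbb E|X-X'|$. Since $X\neq Y$ almost surely, this is differentiable at its minimizer $\sigma=1$. Hence
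$$
\mathbb E\,\frac{X\cdot(X-Y)}{|X-Y|}=\tfrac12\,\mathbb E|X-X'|.
$$
Now $X\cdot(X-Y)+Y\cdot(Y-X)=|X-Y|^2$, so
$$
\mathbb E\,w_Z(X)=\mathbb E|X-Y|-\tfrac12\,\mathbb E|X-X'|.
$$
The same algebra and the exchangeability of $Y,Y'$ give $\mathbb E\,w_Z(Y)=\frac12\mathbb E|Y-Y'|$. Subtracting proves the identity. ∎

Thus every misspecified fit places too much weight near the center, as measured by $w$, and the surplus equals its excess loss.

**Example 1** (CRP loss). When $n=1$, the identity can be written with distribution functions:
$$
2\,\mathbb E\int\big(y-\mu(Z)\big)\big(F_Z(y)-G_Z(y)\big)\,G_Z(dy)=\mathbb E\int\big(F_Z(y)-G_Z(y)\big)^2dy.
$$
The integrand on the left is positive exactly where the forecast understates the tail probability beyond $y$, on either side of the center. On this weighted average, a misspecified CRP fit always understates the tails.

## 5 Discussion

Among regular proper losses, a one-sided bias under misspecification characterizes the power-energy family, and the sign of $\gamma-\beta/2$ gives its direction. We end with some consequences and limitations.

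### 5.1 Choosing a loss

The units of a loss constrain its bias. A regular one-sided loss with $\gamma\ge1$ must shrink every misspecified round trip, because $\beta<2$. This includes any such loss reported in the units of the outcome. A regular one-sided loss with $\gamma\le0$ must lean flat.

The regular losses with $\rho\equiv1$ are those on the line $\gamma=\beta/2$. One of them is $\mathbb E|X-y|/(\mathbb E|X-X'|)^{1/2}$, which uses the same two expectations as CRP loss. By Theorem 3, even these losses preserve no spread exactly.

The bias also compounds. If two scale families are repeatedly fitted to each other's output, then $k$ round trips multiply the scale by $\rho^k$. Under CRP loss and the conditions of Theorem 1, the forecasts collapse geometrically, even with unlimited data.

### 5.2 A closer look at logarithmic loss

For logarithmic loss, (7) gives
$$
\mathrm D_\nu\omega_F(\nu)=-\frac12\int\nu^2\,\frac{\partial_jf}{f^2}.
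$$
This is nonzero for every nonzero $\nu\in\mathcal Z_F$ supported where $\partial_jf>0$. By Lemma 3, logarithmic loss is not one-sided.

Both directions also appear in elementary examples outside $\mathcal F$. The normal and Laplace scale families have $\rho=\sqrt2\cdot\sqrt{2/\pi}\approx1.13$. Applying $y\mapsto1/y$ to both families preserves Kullback–Leibler divergence and inverts scales, which gives $\rho\approx0.89$. A preference of logarithmic loss for flat fits therefore depends on the shapes involved.

### 5.3 Limitations

All of our results concern expected loss, and none addresses finite-sample effects. The bias in Theorem 4 equals the excess loss, so it is small for nearly correct models.

Theorems 2 and 3 assume regularity, and their proofs use scale families located far from the origin. Theorem 1 also covers joint location-scale fits. We have not classified the losses that are one-sided only for such fits, and that class may be larger.
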